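# An elementary approach to the perturbative sparse correction of the elliptic law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baron has computed the first correction, in the inverse connectivity $1/p$, to the elliptic and semi-circle laws for sparse non-Hermitian random matrices. His derivation uses a path integral and a resummation of Feynman diagrams. We give a short proof of his formulae, with error bounds, for real weighted Erdős–Rényi matrices whose rescaled weights have bounded sixth moments. The self-consistent equation for the hermitized resolvent follows from expanding in a single link. Its $1/p$ term is the gradient of one quartic polynomial, evaluated at the dense solution, and the Laplacian of this function gives the corrections to the density, the boundary and the semi-circle law. As in the original calculation, the result is perturbative: the matrix size tends to infinity first, and the regulator is removed from the coefficients of the $1/p$ expansion. We do not prove that the regulator can be removed first.

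## I. Introduction

The eigenvalues of a large dense random matrix are largely insensitive to the distribution of its entries. When only transposed entries are correlated, they fill an ellipse that is fixed by a variance and a covariance [1, 2], and their real parts follow a semi-circle law. If each row has only a finite mean number $p$ of non-zero entries, higher moments matter too. The cavity method then gives equations for a whole distribution of resolvent entries, which usually have to be solved numerically [3, 4].

Closed formulae reappear when one expands in $1/p$. Rodgers and Bray did this for symmetric matrices using replicas [5], and Enriquez and Ménard proved such an expansion for the spectral moments of Erdős–Rényi graphs [6]. The non-Hermitian case is due to Baron [7], and his is the only derivation of it that we know. He represents the hermitized resolvent as the response function of a dynamical system, writes this as a path integral, and resums its planar "rainbow" and "ribbon" diagrams. He then solves the resulting non-linear equations inside and outside the spectrum, and matches the two solutions to find the boundary.

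Here we prove the same formulae by a shorter route. There are two simplifications.

(i) No series is resummed, and no limiting tree or cavity distribution is introduced. The self-consistent equation comes from two terms of a finite expansion in one link, together with a variance bound.

(ii) The corrected equation is never solved. The whole $1/p$ term is the Laplacian of an explicit function $Q$ of the *dense* resolvent. Inside the ellipse, $Q$ is a quartic polynomial and gives the change in density. Its kink on the ellipse gives the displacement of the boundary.

The ingredients have precedents. Expansion of an averaged resolvent in one entry is the method of Khorunzhy, Khoruzhenko and Pastur [8]. Lee and Schnelli used it to obtain a quartic self-consistent equation for sparse symmetric matrices of growing degree [9]. Absorbing an error into the spectral parameter is an idea of Haagerup and Thorbjørnsen [10]. For dense matrices with independent entries, Cipolloni, Erdős and Schröder wrote the fourth-cumulant correction as the derivative of a quartic expression [11], and this is the closest antecedent of (ii). We quote two general results: the Efron–Stein inequality and the unique solvability of the dense Dyson equation.

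Section II defines the ensemble and states the theorem. Section III recalls the dense limit. Section IV derives the sparse correction to the resolvent, and Section V extracts the modified laws and the formula for the outlier. Section VI discusses the scope of the result.

## II. General set-up

### A. Random matrix ensemble

Let $a$ be a real $N\times N$ matrix with zero diagonal. Independently for each pair $i<j$, a link is present with probability $p/N$. If it is absent, $a_{ij}=a_{ji}=0$. If it is present,

$$
a_{ij}=\frac{\xi}{\sqrt p}+\frac{\mu}{p},\qquad a_{ji}=\frac{\xi'}{\sqrt p}+\frac{\mu}{p},
$$

where each link carries an independent copy of a pair $(\xi,\xi')$ whose law is symmetric under exchange. We write $\langle\cdot\rangle$ for the average over one such pair, and $\mathbb E$ for the average over $a$. We assume

$$
\begin{gathered}
\langle\xi\rangle=0,\qquad \langle\xi^2\rangle=1,\qquad \langle\xi\xi'\rangle=\Gamma,\qquad \langle\xi^6\rangle\le K,\\
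\langle\xi^4\rangle=\gamma_1,\qquad \langle\xi^3\xi'\rangle=\gamma_2,\qquad \langle\xi^2\xi'^2\rangle=\gamma_3 .
\end{gathered}\tag{1}
$$

The law may depend on $p$, provided that $\mu$, $\Gamma$, $\gamma_k$ and $K$ do not. This is the ensemble of Ref. [7], with $\gamma_k=\Gamma_4^{(k)}$ and $\sigma=1$. For general $\sigma$, apply the results to $a/\sigma$.

### B. Hermitized resolvent

Let $\omega=x+iy$ and $\eta>0$. We regard $2N\times2N$ matrices as arrays of $2\times2$ blocks. Lower indices label blocks, and upper indices label entries within a block. Define

$$
L_{ij}=\begin{bmatrix}0&a_{ij}\\a_{ji}&0\end{bmatrix},\qquad
Z=\begin{bmatrix}i\eta&\omega\\ \omega^\star&i\eta\end{bmatrix},\qquad
G=(\mathbb 1_N\otimes Z-L)^{-1},\qquad H=\mathbb E\,G_{11}.
$$

Write $\operatorname{Im}X=(X-X^\dagger)/2i$. Since $L$ is Hermitian, we have $\|G\|\le1/\eta$, and $\operatorname{Im}G$ and $\operatorname{Im}H$ are negative definite.

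The regularized eigenvalue density is $\pi^{-1}\partial_{\omega^\star}H^{21}$ [12]. Its integral against a test function $f\in C_c^\infty(\mathbb C)$ is

$$
\rho_\eta[f]=-\frac1\pi\int H^{21}\,\partial_{\omega^\star}f\;dx\,dy .\tag{2}
$$

At fixed $N$, this tends to the mean of $f$ over the eigenvalues of $a$, averaged over the disorder, as $\eta\to0$.

We also need the matrices

$$
J=\begin{bmatrix}0&\xi\\ \xi'&0\end{bmatrix},\qquad F=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad J_p=J+\frac{\mu F}{\sqrt p},
$$

and two maps on $2\times2$ matrices,

$$
S(X)=\langle JXJ^\dagger\rangle=\begin{bmatrix}X^{22}&\Gamma X^{21}\\ \Gamma X^{12}&X^{11}\end{bmatrix},\qquad
T(X)=\langle JXJ^\dagger XJXJ^\dagger\rangle+\mu^2FXF .
$$

Throughout, $p$ is large and $N$ is large given $p$. Constants in $O(\cdot)$ may depend on $\eta$, $\mu$, the parameters in Eq. (1), the test function and a bound on $|\omega|$, but not on $p$ or $N$. A term $o(1)$ vanishes as $N\to\infty$ at fixed $p$ and $\eta$, uniformly for bounded $\omega$.

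We set $\epsilon=p^{-2}$ if $\mu=0$ or if the third moments of $(\xi,\xi')$ vanish. Otherwise we set $\epsilon=p^{-3/2}$.

### C. Statement of the result

Let $\mathcal E=\{\Gamma\zeta+\zeta^\star:|\zeta|\le1\}$ be the filled ellipse with semi-axes $1\pm\Gamma$. Put $u=x/(1+\Gamma)$ and, if $\Gamma<1$, $v=y/(1-\Gamma)$. Define

$$
\begin{aligned}
x_c&=1+\Gamma+\frac{\kappa_x}{2p},&\kappa_x&=(3-\Gamma)(\gamma_3+\mu^2)+2(1-\Gamma)\gamma_2,\\
y_c&=1-\Gamma+\frac{\kappa_y}{2p},&\kappa_y&=(3+\Gamma)\gamma_3-2(1+\Gamma)\gamma_2-(1-\Gamma)\mu^2 .
\end{aligned}\tag{3}
$$

**Theorem.** *Consider the ensemble of Section II A, with $-1<\Gamma\le1$.*

*(a) Self-consistent equation. For each $\eta>0$,*

$$
H=\Big[Z-S(H)-\tfrac1pT(H)\Big]^{-1}+O(\epsilon)+o(1).\tag{4}
$$

*(b) Expansion. For each $\eta>0$ and $f\in C_c^\infty(\mathbb C)$,*

$$
\rho_\eta[f]=c_0(\eta)+\frac{c_1(\eta)}p+O(\epsilon)+o(1).
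$$

*The coefficients do not depend on $p$ or $N$, and they have limits $c_0$ and $c_1$ as $\eta\to0$.*

*(c) Modified elliptic law. If $|\Gamma|<1$, then $c_0+c_1/p=\int_{\mathcal E_p}f\rho\,dx\,dy+O(p^{-2})$. Here $\mathcal E_p$ is the region around the origin bounded by*

$$
\frac{x^2}{x_c^2}+\frac{y^2}{y_c^2}=1-\frac{16}{p}\,\frac{\gamma_3-\Gamma\gamma_2}{1-\Gamma^2}\,\frac{x^2}{x_c^2}\frac{y^2}{y_c^2},\tag{5}
$$

*and the density is*

$$
\begin{aligned}
\rho&=\frac1{\pi(1-\Gamma^2)}+\frac{\alpha_0-2\alpha_+u^2-2\alpha_-v^2}{p\,\pi(1-\Gamma^2)^2},\\
\alpha_0&=(\gamma_1+\gamma_3)(1+\Gamma^2)-4\Gamma\gamma_2-\mu^2(1-\Gamma)^2,\\
\alpha_\pm&=\gamma_1(1\mp\Gamma+\Gamma^2)\pm3\gamma_2(1\mp\Gamma)^2+\gamma_3(2\mp5\Gamma+2\Gamma^2).
\end{aligned}\tag{6}
$$

*(d) Modified semi-circle law. If $f=\varphi(x)$ in a neighbourhood of $\mathcal E$, then $c_0+c_1/p=\int_{-x_c}^{x_c}\varphi\rho_x\,dx+O(p^{-2})$, where*

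$$
\begin{aligned}
\rho_x&=\frac2{\pi x_c^2}\Big[1+\frac{\beta}{p\,x_c}\Big(1-\frac{4x^2}{x_c^2}\Big)\Big]\sqrt{x_c^2-x^2},\\
\beta&=\tfrac13\big[(1-\Gamma)\gamma_1+6(1-\Gamma)\gamma_2+2(4-\Gamma)\gamma_3\big].
\end{aligned}\tag{7}
$$

These are Eqs. (39)–(44) and (S41) of Ref. [7], with the cases $\mu=0$ and $\mu\ne0$ combined.

## III. The dense limit: the Dyson equation and the elliptic law

We use the following case of Theorem 2.1 of Helton, Rashidi Far and Speicher [13]. For every $2\times2$ matrix $Z$ with $\operatorname{Im}Z>0$, the equation

$$
M=[Z-S(M)]^{-1}\tag{8}
$$

has exactly one solution $M(Z)$ with $\operatorname{Im}M<0$. It is the limit of the iterates of $X\mapsto[Z-S(X)]^{-1}$ from any $X$ with $\operatorname{Im}X<0$. The iterates are analytic in $Z$ and bounded by $\|(\operatorname{Im}Z)^{-1}\|$, so $M(Z)$ is analytic by Vitali's theorem.

For the matrix $Z$ of Section II B, the iteration preserves the form

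$$
M=\begin{bmatrix}-iw&C^\star\\C&-iw\end{bmatrix},\qquad w>0 .
$$

The solution therefore has this form. With $D=(\eta+w)^2+|\omega-\Gamma C|^2$, Eq. (8) reads

$$
Dw=\eta+w,\qquad DC^\star=\omega-\Gamma C .
$$

Hence $w^2+|C|^2=1/D<1$, and $w$, $C$ and $D$ stay bounded as $\eta\to0$.

Consider any limit point. If $w>0$ there, then $D=1$, so $\omega=\Gamma C+C^\star$ with $|C|<1$. If $w=0$, then $D=|C|^{-2}$, so $\omega=\Gamma C+1/C$ with $0<|C|\le1$. The map $C\mapsto\Gamma C+1/C$ sends the punctured unit disc bijectively to the complement of $\mathcal E$, and the unit circle to $\partial\mathcal E$. Thus, for $\omega\notin\partial\mathcal E$, the limit exists and is given by

$$
\begin{aligned}
&\text{inside }\mathcal E:&&C=u-iv,&&w^2=1-u^2-v^2;\\
&\text{outside }\mathcal E:&&\omega=\Gamma C+1/C,\ \ |C|<1,&&w=0 .
\end{aligned}\tag{9}
$$

For $|\Gamma|<1$, this $C$ is continuous, and $\pi^{-1}\partial_{\omega^\star}C$ is the uniform density $1/[\pi(1-\Gamma^2)]$ on $\mathcal E$. For $\Gamma=1$, $C$ is the Stieltjes transform of the semi-circle law on $\mathcal E=[-2,2]$. In both cases the real part follows the semi-circle law of radius $1+\Gamma$.

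## IV. The sparse correction to the resolvent

Let $|\cdot|$ denote the Hilbert–Schmidt norm of a block. A link that is present has $L_{ij}=J_p/\sqrt p$, so

$$
N\,\mathbb E|L_{ij}|^k=O(p^{1-k/2}),\qquad 1\le k\le6.\tag{10}
$$

For a given pair $\{i,j\}$, let $V$ be the part of $L$ formed by the blocks $L_{ij}$ and $L_{ji}=L_{ij}^\dagger$. Let $g$ be the resolvent with $V$ removed. Then $g$ is independent of $V$, and

$$
G=g+gVG=g+GVg .\tag{11}
$$

The law of $g$ is that of $G$ conditioned on the link being absent. This event has probability at least $1/2$, so

$$
\mathbb E\,\psi(g)\le2\,\mathbb E\,\psi(G)\qquad\text{for every }\psi\ge0.\tag{12}
$$

### A. Fluctuations

**Lemma.** *With $m=N^{-1}\sum_kG_{kk}$,*

$$
\mathbb E|G_{12}|^2+\mathbb E|G_{21}|^2=O(1/N),\qquad \mathbb E|m-H|^2=O(1/N),\qquad \mathbb E|G_{11}-H|^2=O(1/p).
$$

*Proof.* Put $\ell_i(G)=|G_{1i}|+|G_{i1}|$. The bound $\|G\|\le1/\eta$ gives $\sum_i\ell_i(G)^2=O(1)$. The first estimate follows because the sites are exchangeable.

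For the other two we use the Efron–Stein inequality [14, Theorem 3.1]. If $\Phi$ is a square-integrable function of independent variables, and $\Phi_e$ is any such function that does not involve the $e$-th variable, then $\operatorname{Var}\Phi\le\sum_e\mathbb E|\Phi-\Phi_e|^2$. We take $e=\{i,j\}$, and obtain $\Phi_e$ by replacing $G$ with $g$.

The matrix $G-g=gVG$ has rank at most four and norm $O(|L_{ij}|)$. The replacement therefore changes $m$ by $O(|L_{ij}|/N)$. Squaring, summing over pairs and using Eq. (10) gives the second estimate.

Next, Eq. (11) gives $G-g=gVg+gVGVg$. With $\ell_i=\ell_i(g)$, this implies

$$
|G_{11}-g_{11}|\le|L_{ij}|\,\ell_i\ell_j+O(1)\,|L_{ij}|^2(\ell_i+\ell_j)^2 .
$$

We square, average over $L_{ij}$, and use Eq. (12) to pass from $g$ to $G$. The result is

$$
\mathbb E|G_{11}-H|^2\le O(1)\,\mathbb E\sum_{i<j}\Big[\frac{\ell_i(G)^2\ell_j(G)^2}{N}+\frac{\ell_i(G)^4+\ell_j(G)^4}{pN}\Big]=O\Big(\frac1N+\frac1p\Big).
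$$

Since $p\le N$, this is the third estimate. ∎

### B. Expansion in a single link

We now prove part (a). Averaging the identity $ZG_{11}=1+\sum_jL_{1j}G_{j1}$ gives

$$
ZH=1+(N-1)\,\mathbb E[L_{12}G_{21}].
$$

Iterate Eq. (11) for the pair $\{1,2\}$, and insert

$$
G=\sum_{k=0}^4g(Vg)^k+G(Vg)^5 .\tag{13}
$$

By Eq. (10), the remainder contributes $O(N\,\mathbb E|L_{12}|^6)=O(p^{-2})$.

Multiply out the other terms in blocks. Any product containing $g_{12}$ or $g_{21}$ contributes $o(1)$, by independence, the Lemma, and Eqs. (10) and (12). The remaining products must lead from site 2 to site 1 using only diagonal blocks of $g$. Each factor $V$ switches the site, so $k=1$ or $k=3$. The two surviving products are $L_{12}g_{22}L_{21}g_{11}$ and its square.

After averaging these over the link, we may replace $g$ by $G$, since the two agree with probability at least $1-p/N$. Thus

$$
ZH=1+\mathbb E\langle Y\rangle+\frac1p\,\mathbb E\langle Y^2\rangle+O(p^{-2})+o(1),\qquad Y=J_pG_{22}J_p^\dagger G_{11},\tag{14}
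$$

where $J_p$ is independent of $G$.

In $\mathbb E\langle Y\rangle$, exchangeability lets us replace $G_{22}$ by $m$, and the Lemma lets us replace $m$ by $H$. Each step costs $o(1)$. Since $\langle J\rangle=0$,

$$
\mathbb E\langle Y\rangle=\Big[S(H)+\frac{\mu^2}pFHF\Big]H+o(1).
$$

The quantity $\langle Y^2\rangle$ is a polynomial in $(G_{11},G_{22})$ with bounded coefficients. Expand it about the mean $(H,H)$. The linear terms average to zero, and the others contribute $O(1/p)$ by the Lemma. Hence

$$
\frac1p\,\mathbb E\langle Y^2\rangle=\frac1p\big\langle(J_pHJ_p^\dagger H)^2\big\rangle+O(p^{-2})=\frac1p\big\langle(JHJ^\dagger H)^2\big\rangle+O(\epsilon).
$$

In the last step, the terms linear in $\mu F/\sqrt p$ carry third moments of $(\xi,\xi')$, which accounts for the definition of $\epsilon$. Equation (14) now reads

$$
\Big[Z-S(H)-\tfrac1pT(H)\Big]H=1+O(\epsilon)+o(1).\tag{15}
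$$

Both factors on the left are bounded, so both have bounded inverses. This proves part (a).

### C. The correction as a gradient

Set $Z'=H^{-1}+S(H)$. By Eq. (15),

$$
Z'=Z-T(H)/p+O(\epsilon)+o(1),
$$

and so $\operatorname{Im}Z'>0$. The matrix $H$ solves the dense equation (8) exactly at $Z'$. By uniqueness, $H=M(Z')$.

Write $M=M(Z)$, and let $M'$ be the derivative of this map at $Z$. Taylor's theorem first gives $H=M+O(1/p)+o(1)$, and then

$$
H=M-\frac1pM'\big(T(M)\big)+O(\epsilon)+o(1).\tag{16}
$$

Two observations simplify the correction. Both use the fact that $J$ and $J^\dagger$ have the same law.

First, differentiating Eq. (8) shows that $M'$ is the inverse of $X\mapsto S(X)-M^{-1}XM^{-1}$. This operator is symmetric for the bilinear form $\operatorname{tr}(XX')$, and hence so is $M'$.

Second, $T$ is a gradient. We have $dQ=\operatorname{tr}[T(X)\,dX]$, where

$$
Q(X)=\frac14\big\langle\operatorname{tr}\big[(XJXJ^\dagger)^2\big]\big\rangle+\frac{\mu^2}2\operatorname{tr}\big[(XF)^2\big].\tag{17}
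$$

Since $X^{21}=\operatorname{tr}(X\,\partial_\omega Z)$, the two observations give

$$
M'\big(T(M)\big)^{21}=\operatorname{tr}\big[T(M)\,M'(\partial_\omega Z)\big]=\operatorname{tr}\big[T(M)\,\partial_\omega M\big]=\partial_\omega Q(M).
$$

From now on, $Q$ denotes $Q(M)$ as a function of $\omega$. We have shown that

$$
H^{21}=C-\frac1p\,\partial_\omega Q+O(\epsilon)+o(1).\tag{18}
$$

Substituting into Eq. (2) and integrating by parts gives

$$
c_0(\eta)=-\frac1\pi\int C\,\partial_{\omega^\star}f\,dx\,dy,\qquad c_1(\eta)=-\frac1{4\pi}\int Q\,\Delta f\,dx\,dy .\tag{19}
$$

No derivative of $M$ appears here. By Section III, $M$ is uniformly bounded and converges almost everywhere as $\eta\to0$. Dominated convergence proves part (b), and $c_0$ is given by the dense law.

## V. The modified laws and the outlier

We now take $\eta\to0$, so that $C$ and $w$ are given by Eq. (9). The matrix $MJMJ^\dagger$ has trace $2\xi\xi'\operatorname{Re}(C^2)-(\xi^2+\xi'^2)w^2$ and determinant $\xi^2\xi'^2(w^2+|C|^2)^2$. Using $\operatorname{tr}(X^2)=(\operatorname{tr}X)^2-2\det X$ in Eq. (17), we find

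$$
Q=\frac{\gamma_1}2w^4-w^2\big[2\gamma_2\operatorname{Re}(C^2)+\gamma_3|C|^2+\mu^2\big]+\operatorname{Re}h(C),\qquad h(C)=\frac{\gamma_3}2C^4+\mu^2C^2 .\tag{20}
$$

Outside $\mathcal E$, this is the harmonic function $Q_{\rm out}=\operatorname{Re}h(C)$. Inside $\mathcal E$, with $t=u^2+v^2-1$, it is the polynomial

$$
Q_{\rm in}=\frac{\gamma_1}2t^2+t\big[2\gamma_2(u^2-v^2)+\gamma_3(u^2+v^2)\big]+\frac{\gamma_3}2(u^4-6u^2v^2+v^4)+\mu^2(2u^2-1).\tag{21}
$$

### A. Modified elliptic law

Let $|\Gamma|<1$. The function $Q$ is continuous across $\partial\mathcal E$, and smooth up to it from either side. With $n$ the outward normal and $dl$ the arc length, Green's formula gives

$$
c_1=-\frac1{4\pi}\int_{\mathcal E}f\,\Delta Q_{\rm in}\,dx\,dy+\frac1{4\pi}\oint_{\partial\mathcal E}f\,\partial_n(Q_{\rm in}-Q_{\rm out})\,dl .\tag{22}
$$

*The density.* We have $\Delta=(1+\Gamma)^{-2}\partial_u^2+(1-\Gamma)^{-2}\partial_v^2$, and

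$$
\begin{aligned}
\partial_u^2Q_{\rm in}&=\gamma_1(6u^2+2v^2-2)+\gamma_2(24u^2-4)+\gamma_3(18u^2-2v^2-2)+4\mu^2,\\
\partial_v^2Q_{\rm in}&=\gamma_1(6v^2+2u^2-2)-\gamma_2(24v^2-4)+\gamma_3(18v^2-2u^2-2).
\end{aligned}
$$

Collecting terms shows that $-\Delta Q_{\rm in}/4\pi$ is the coefficient of $1/p$ in Eq. (6).

*The boundary.* Put $\zeta=u-iv=\sqrt{1+t}\,e^{-i\theta}$. Just outside $\mathcal E$ we have $\Gamma C+1/C=\omega=\Gamma\zeta+(1+t)/\zeta$, and therefore

$$
C=\zeta-\frac{t\,\zeta}{1-\Gamma\zeta^2}+O(t^2).
$$

Equation (20) then gives $Q_{\rm in}-Q_{\rm out}=t\,q(\theta)+O(t^2)$, where

$$
q(\theta)=2\gamma_2\cos2\theta+\gamma_3+\mu^2+\operatorname{Re}\frac{\zeta h'(\zeta)}{1-\Gamma\zeta^2}\bigg|_{\zeta=e^{-i\theta}}.
$$

The line density in Eq. (22) is thus $q|\nabla t|/4\pi$.

On the other hand, suppose that the boundary is moved to $t=b(\theta)/p$. Up to $O(p^{-2})$ against smooth test functions, this adds the line density $b/[p\,\pi(1-\Gamma^2)|\nabla t|]$. On $\partial\mathcal E$,

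$$
|\nabla t|^2=\frac{4\,|1-\Gamma\zeta^2|^2}{(1-\Gamma^2)^2},\qquad |1-\Gamma\zeta^2|^2=1+\Gamma^2-2\Gamma\cos2\theta .
$$

The displacement therefore reproduces the boundary term of $c_1/p$ when $(1-\Gamma^2)b=q\,|1-\Gamma\zeta^2|^2$, that is, when

$$
\begin{aligned}
(1-\Gamma^2)\,b={}&(2\gamma_2\cos2\theta+\gamma_3+\mu^2)(1+\Gamma^2-2\Gamma\cos2\theta)\\
&+2\gamma_3(\cos4\theta-\Gamma\cos2\theta)+2\mu^2(\cos2\theta-\Gamma).
\end{aligned}
$$

The right side is quadratic in $\cos2\theta$, with leading coefficient $4(\gamma_3-\Gamma\gamma_2)$. It equals $(1-\Gamma)\kappa_x$ at $\theta=0$, and $(1+\Gamma)\kappa_y$ at $\theta=\pi/2$. Hence

$$
b=\frac{\kappa_x}{1+\Gamma}\cos^2\theta+\frac{\kappa_y}{1-\Gamma}\sin^2\theta-16\,\frac{\gamma_3-\Gamma\gamma_2}{1-\Gamma^2}\cos^2\theta\sin^2\theta .
$$

By Eq. (3), the curve in Eq. (5) is $t=b(\theta)/p+O(p^{-2})$ with this same $b$. This proves part (c).

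### B. Modified semi-circle law

Now let $-1<\Gamma\le1$. Since $Q$ is harmonic outside $\mathcal E$, the value of $c_1$ depends only on $f$ near $\mathcal E$. We may therefore take $f=\varphi(x)\chi(\delta y)$, with $\varphi$ and $\chi$ compactly supported, $\chi=1$ near zero, and $\delta$ small. Since $Q=O(|\omega|^{-2})$ at infinity, letting $\delta\to0$ in Eq. (19) gives

$$
c_1=-\frac1{4\pi}\int\varphi''(x)\,W(x)\,dx,\qquad W(x)=\int Q\,dy .
$$

Outside $\mathcal E$ we have $d\omega=(\Gamma-C^{-2})\,dC$. As a function of $\omega$, $h(C)$ thus has the primitive

$$
\Lambda(C)=\frac{\gamma_3}2\Big(\frac{\Gamma C^5}5-\frac{C^3}3\Big)+\mu^2\Big(\frac{\Gamma C^3}3-C\Big),
$$

which vanishes at $\omega=\infty$. It follows that $W=0$ for $|u|>1$.

For $u=\cos\theta$ with $0<\theta<\pi$, put $s=\sin\theta$. The two vertical half-lines outside $\mathcal E$ contribute

$$
2\operatorname{Im}\Lambda(e^{i\theta})=\gamma_3\Big[\Gamma\Big(s-4s^3+\frac{16}5s^5\Big)-s+\frac43s^3\Big]+2\mu^2\Big[\Gamma\Big(s-\frac43s^3\Big)-s\Big].
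$$

By Eq. (21), the segment $|v|\le s$ inside $\mathcal E$ contributes

$$
(1-\Gamma)\Big[\frac8{15}\gamma_1s^5+\gamma_2\Big(\frac{16}5s^5-\frac83s^3\Big)+\gamma_3\Big(s-\frac{16}3s^3+\frac{64}{15}s^5\Big)+\mu^2(2s-4s^3)\Big].
$$

This also holds for $\Gamma=1$, when the segment has zero length. In the sum, the terms linear in $s$ cancel, leaving

$$
W=-\frac43\kappa_xs^3+\frac85\beta s^5,\qquad s=\sqrt{1-u^2}.
$$

Both $W$ and $W'$ vanish at $u=\pm1$, so two integrations by parts give

$$
c_1=\frac1{\pi(1+\Gamma)}\int_{-1}^1\varphi\big((1+\Gamma)u\big)\Big[\kappa_x\frac{2u^2-1}s+2\beta s(1-4u^2)\Big]du .\tag{23}
$$

For comparison, rescaling the variable of integration in Eq. (7) gives

$$
\int_{-x_c}^{x_c}\varphi\rho_x\,dx=\frac2\pi\int_{-1}^1\varphi(x_cu)\Big[1+\frac{\beta(1-4u^2)}{p\,x_c}\Big]s\,du .
$$

This is a smooth function of $1/p$, and its value at zero is $c_0$. Its derivative at zero is Eq. (23), after one integration by parts using $(us)'=(1-2u^2)/s$. This proves part (d) and completes the proof of the theorem. ∎

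### C. The outlier for non-zero mean

The same expansion gives the outlier formula of Ref. [7]. As there, we assume in this subsection that the third moments vanish. We also take $|\mu|>1$.

The criterion of Ref. [7] is that the entries of the resolvent of the matrix $(a_{ij}-\mu/N)$ sum to $N/\mu$. By the rank-one update formula, this says that the reciprocal of $N^{-1}\sum_{ij}[(\omega-a)^{-1}]_{ij}$ vanishes. The averaged and regularized form of this reciprocal is $(U^{-1})^{12}$, where $U=\mathbb E\,r_1$ and $r_i=\sum_jG_{ij}$. We expand this quantity in $1/p$, let $\eta\to0$ in the coefficients, and find the zero.

Fix $\eta>0$. Exchangeability and $\|G\|\le1/\eta$ give $\mathbb E|r_1|^2\le2/\eta^2$, and we have

$$
ZU=1+(N-1)\,\mathbb E[L_{12}r_2].
$$

Insert Eq. (13), truncated one step earlier. By Eqs. (10) and (12), the remainder contributes $O(N\,\mathbb E|L_{12}|^5)=O(p^{-3/2})$.

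We treat the other terms as in Section IV B, using the Cauchy–Schwarz inequality to handle the row sums. Products containing $g_{12}$ or $g_{21}$ contribute $o(1)$, and one product survives for each $k\le3$. Those with $k=0,1$ give $[\mu F+S(H)+\mu^2FHF/p]\,U+o(1)$. Those with $k=2,3$ have coefficients $O(1/p)$, so replacing their diagonal blocks by $H$ costs $O(p^{-3/2})$. Altogether,

$$
U^{-1}=Z-\mu F-S(H)-\frac{T(H)+\mu R(H)}p+O(p^{-3/2})+o(1),
$$

where $R(X)=\langle FXJ^\dagger XJ+JXFXJ+JXJ^\dagger XF\rangle$.

By Eqs. (16) and (18), $(U^{-1})^{12}=d_0+d_1/p+O(p^{-3/2})+o(1)$, with

$$
d_0=\omega-\Gamma C-\mu,\qquad d_1=\Gamma\,\partial_\omega Q-T(M)^{12}-\mu R(M)^{12}.
$$

Outside $\mathcal E$, as $\eta\to0$, we have $T(M)^{12}\to\gamma_3C^3+\mu^2C$ and $R(M)^{12}\to(1+2\Gamma)C^2$. The limiting $C$ satisfies $dC/d\omega=-C^2/(1-\Gamma C^2)$. The coefficients therefore converge there, as distributions, to the analytic functions

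$$
d_0=\frac1C-\mu,\qquad d_1=-\frac{\gamma_3C^3+\mu^2C}{1-\Gamma C^2}-\mu(1+2\Gamma)C^2 .
$$

The function $d_0$ vanishes at $C=1/\mu$, and its $\omega$-derivative is $1/(1-\Gamma C^2)$. By the implicit function theorem, $d_0+d_1/p$ has a zero at

$$
\lambda_{\rm outlier}=\mu+\frac\Gamma\mu+\frac1p\Big[\mu+\frac{1+2\Gamma}\mu+\frac{\gamma_3-\Gamma-2\Gamma^2}{\mu^3}\Big]+O(p^{-2}).
$$

This is Eq. (46) of Ref. [7].

## VI. Discussion

The first-order rainbow and ribbon series of Ref. [7] correspond to the two terms $\langle Y\rangle$ and $\langle Y^2\rangle$ in Eq. (14). Because the correction is a gradient, the three bulk formulae all follow from the single function in Eq. (20). We have not treated the second-order corrections or the further dense ensembles that are also discussed in that work.

The theorem establishes what the diagrammatic calculation computes, namely the coefficients of the $1/p$ expansion at $N=\infty$, evaluated at vanishing regulator. In particular, Eq. (5) describes a first-order displacement of mass, and need not be the edge of the true support. With Gaussian weights, for example, isolated links already give a positive fraction of eigenvalues $\pm\sqrt{a_{ij}a_{ji}}$ outside any bounded set, for every fixed $p$. Non-perturbative tails are also noted in Ref. [7].

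That work goes on to interpret the formulae as approximations to the unregularized spectrum, and supports this numerically. Justifying the interpretation would require taking $\eta\to0$ before $N\to\infty$, which is done neither there nor here, for the bulk or for the outlier. It calls for control of the small singular values of $\omega-a$ at fixed $p$. For sparse elliptic matrices in this regime, Carpenter and O'Rourke state even the existence of a limiting eigenvalue distribution as a conjecture [15].
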